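# On dimension-free bias and variance of high breakdown estimators of location and covariance at contaminated normal distributions

Claude

*Autonomous unpublished manuscript*

We study estimators of location and covariance when a fraction $\varepsilon$ of a $p$-variate normal distribution is replaced by arbitrary contamination. For each $0<\eta<\frac12$ we construct an affine equivariant, Fisher consistent estimator with maximal breakdown point that has the following properties for all $\varepsilon\le\frac12-\eta$. Its bias is at most $\eta+A\varepsilon$, it is asymptotically normal at every contaminated distribution, and its asymptotic covariance is at most $1+\eta+A\varepsilon$ times the Cramér–Rao bound of the uncontaminated model. The constant $A$ depends on $\eta$ but not on $p$. The estimator needs $n\ge Ap^2$, and the normal approximation for linear combinations is uniform over all contaminations once $n/p^2\to\infty$. In contrast, if $\varepsilon>1/p$, an S-functional with breakdown point above $\varepsilon$ cannot even be estimated uniformly consistently. No efficient algorithm is claimed.

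*Key words and phrases.* Asymptotic variance, breakdown point, gross-error neighbourhood, Hellinger distance, Lipschitz extension, S-estimators.

## 1. Introduction and preliminaries

Lopuhaä (1989) showed that S-estimators of multivariate location and covariance solve the equations of M-estimators. He concluded that they can match the asymptotic variances of M-estimators, while their breakdown point does not decay like $1/(p+1)$. His variances are computed at elliptical distributions. Elsewhere, his limit theorem assumes a unique solution and a nonsingular derivative.

A high breakdown point, however, concerns arbitrary contamination, and under such contamination Huber (1981, Section 1.4) asks for bounds on both the maximum bias and the maximum variance. For the second criterion the barrier $1/p$ returns. We show in Section 6 that S-functionals have jumps inside every gross-error neighbourhood whose size lies between $1/p$ and their breakdown point. Is there, then, any estimator that keeps the regular behaviour of an M-estimator up to the breakdown point of an S-estimator, with bias and variance that do not deteriorate with the dimension?

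We prove that at the normal model there is. For any $0<\eta<\frac12$, a single affine equivariant estimator has all of the following properties, for every $\varepsilon\le\frac12-\eta$ and with constants that depend only on $\eta$:

1. It is Fisher consistent and has the largest possible breakdown point.
2. Its bias, in the norm given by the Fisher information, is at most $\eta+A\varepsilon$.
3. Its influence function exists at every distribution of the neighbourhood and is bounded by $Ap$.
4. In every direction, its asymptotic variance is at most $1+\eta+A\varepsilon$ times the Cramér–Rao bound.
5. Its linear combinations are asymptotically normal around the value of the functional, with error $O(p/\sqrt n)$ uniformly over the neighbourhood.

Parts of this list are known. MM-estimators combine high breakdown with high efficiency at the model [Tatsuoka and Tyler (2000)], but high breakdown estimators can behave poorly when $p$ is large [Rocke (1996)]. Dimension-free bias is attained by minimum distance, depth and filtering methods [Donoho and Liu (1988a); Chen, Gao and Ren (2018); Diakonikolas et al. (2019)]. Such bounds do not control the variance under contamination, and Donoho and Liu (1988b) showed that for minimum distance estimators it can be very large close to the model. For $p=1$, variances under asymmetric contamination were studied by Collins (1986) and Fraiman, Yohai and Zamar (2001), and Davies (1998) combined high breakdown with locally uniform linearization. For general $p$, Dudley, Sidenko and Wang (2009) obtained smoothness for low breakdown M-functionals. Stability under changes of the sample is treated by Kothari, Manurangsi and Velingker (2022) and Iverson, Kamath, Mouzakis and Smith (2026). We know of no earlier estimator of location and covariance for which bias and variance have both been bounded independently of $p$ over a full neighbourhood of fixed size.

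The construction starts from the fact that a variance bound in all directions is, in essence, a Lipschitz condition in the Hellinger metric, which is a Hilbert metric. Lipschitz maps on Hilbert space can be extended without loss in any dimension [Kirszbraun (1934)], even into spaces of nonpositive curvature [Lang and Schroeder (1997)]. Section 2 gives a local and equivariant formula for such an extension and applies it to randomly weighted subsamples. Sections 3 and 4 contain the main results, Section 5 a version for general models, and Section 6 the comparison with M- and S-estimators. Proofs are collected in the Appendix.

Let $\Theta=\mathbb R^p\times\mathrm{PDS}(p)$, where $\mathrm{PDS}(p)$ is the set of positive definite symmetric matrices. On pairs consisting of a vector and a symmetric matrix we use the norm
$$|(t,C)|^2=\|t\|^2+\tfrac12\operatorname{tr}(C^2),$$
with inner product $\langle\cdot,\cdot\rangle$. Write $N_\theta$ for the normal distribution with parameter $\theta$, and put $\theta_0=(0,I)$ and $N_0=N_{\theta_0}$. In this norm the Fisher information at $\theta_0$ is the identity, so the Cramér–Rao bound for $\langle u,\theta\rangle$ is $1$ for each unit vector $u$. By affine equivariance it suffices to state bounds near $N_0$.

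A *quadric set* has the form $\{q>0\}$, where $q$ is a polynomial of degree at most two. For distributions $F$ and $G$, let
$$\|F-G\|=\sup_{Q\text{ quadric}}|F(Q)-G(Q)|,\qquad H(F,G)=2\Big(\int(\sqrt{dF}-\sqrt{dG})^2\Big)^{1/2}.$$
Then $\|F-G\|\le\frac12H(F,G)$. The quadric sets have VC dimension at most $3p^2$, and the supremum may be restricted to rational $q$. Our neighbourhoods are
$$\mathcal N_\varepsilon=\{F:\|F-N_0\|\le\varepsilon\}.$$
They contain the total variation neighbourhood, and hence the gross-error neighbourhood $\mathcal G_\varepsilon$ of all mixtures $(1-\varepsilon)N_0+\varepsilon F'$. The unit mass at $x$ is $\Delta_x$. The breakdown point is the smallest fraction of replaced observations that can drive an estimate out of every compact subset of $\Theta$.

Throughout, $0<\eta<\frac12$ is fixed and $\gamma$ is defined by $(1+\gamma)^{12}=1+\eta$.

## 2. Definitions

### 2.1. A relaxed minimum distance functional

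Let $\mathcal H$ be a Hilbert space and $(Y,d)$ a Hadamard space, that is, a complete geodesic space of globally nonpositive curvature. For a finitely supported probability measure $\lambda$ on $Y$, the function $b\mapsto E_\lambda d^2(y,b)$ has a minimum $\operatorname{Var}(\lambda)$ at a unique barycentre $\bar y_\lambda$. Moreover,
$$E_\lambda d^2(y,b)\ge\operatorname{Var}(\lambda)+d^2(b,\bar y_\lambda)\qquad\text{for all }b\in Y\tag{2.1}$$
[Sturm (2003), Section 4].

Let $\mathcal A$ be a set of triples $(a,y,v)\in\mathcal H\times Y\times[0,\infty)$. One may think of $a$ as a data set, $y$ as a parameter, and $v$ as the lack of fit between them. Given $z\in\mathcal H$ and $r>0$, let $(\mathscr P_z)$ be the problem of minimizing
$$\Phi_z(\lambda)=E_\lambda\big(\|a-z\|^2+v\big)+\|E_\lambda a-z\|^2-\operatorname{Var}(\lambda)\tag{2.2}$$
over finitely supported probability measures $\lambda$ on the triples with $\|a-z\|\le r$. The variance and barycentre refer to the coordinate $y$. Over point masses this is a minimum distance problem. Allowing mixtures and rewarding their spread makes it convex.

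**THEOREM 2.1.** *Let $0<s<1$, and suppose that any two triples in $\mathcal A$ with $\|a-a'\|\le2r$ satisfy*
$$d^2(y,y')\le(1-s)\big(\|a-a'\|^2+v+v'\big).\tag{2.3}$$
*Let $Z$ be the set of $z$ for which $\mathcal A$ contains a triple $(z,y,v)$ with $v\le s^3r^2/432$. For $z\in Z$, the barycentres along all minimizing sequences of $(\mathscr P_z)$ have a common limit $y(z)$, and*

(i) *$d^2(y(z),y)\le v$ for every $(z,y,v)\in\mathcal A$;*

(ii) *$d(y(z),y(z'))\le\|z-z'\|$ whenever $z,z'\in Z$ and $\|z-z'\|\le r/2$.*

Formula (2.2) is a relative of the explicit Kirszbraun extensions between Hilbert spaces found by Bauschke and Wang (2010) and Azagra, Le Gruyer and Mudarra (2021). We need a curved target, a hypothesis that is only local, and a construction that inherits the symmetries of $\mathcal A$.

For the normal model take $Y=\mathrm{PDS}(p+1)$, with $d^2(M,M')=\frac12\sum_j\log^2\lambda_j(M^{-1}M')$, where the $\lambda_j$ are eigenvalues. This is a Hadamard space [Bhatia (2007), Chapter 6]. Following Calvo and Oller (1990), embed $\Theta$ in $Y$ by the first of the maps
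$$M(t,C)=\begin{pmatrix}C+tt^T&t\\t^T&1\end{pmatrix},\qquad
\Pi\begin{pmatrix}C+\beta tt^T&\beta t\\\beta t^T&\beta\end{pmatrix}=(t,C).$$
The second is a left inverse defined on all of $Y$. An affine map $x\mapsto Bx+b$ acts isometrically on $Y$, by congruence with $\left(\begin{smallmatrix}B&b\\0&1\end{smallmatrix}\right)$, and both $M$ and $\Pi$ are equivariant.

Let $\mathcal D$ be the set of finitely supported distributions on $\mathbb R^p$. For $G\in\mathcal D$, regard $\sqrt G$ as an element of $\mathcal H=\ell^2(\mathbb R^p)$, and put $e(G)=\inf_\theta\|G-N_\theta\|$. We use the triples
$$\big(2L\sqrt G,\ M(\theta),\ \kappa\|G-N_\theta\|^2\big),\qquad G\in\mathcal D,\quad\|G-N_\theta\|\le e_0.\tag{2.4}$$
Interpolation between two choices of the constants gives the following functional.

**THEOREM 2.2.** *There are $K,\delta>0$, depending only on $\eta$, and for each $p$ an affine equivariant, universally measurable map $\tilde h:\{G\in\mathcal D:e(G)<\frac12-\frac\eta4\}\to Y$, such that*

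(i) *$d(\tilde h(G),M(\theta))\le K\|G-N_\theta\|$ whenever $\|G-N_\theta\|<\frac12-\frac\eta4$;*

(ii) *with respect to $H$, the map $\tilde h$ is locally $K$-Lipschitz, and it is locally $(1+\gamma)^2$-Lipschitz on $\{e(G)<\delta\}$.*

We put $h=\Pi\circ\tilde h$. The use of the Hellinger metric to reconcile efficiency and robustness goes back to Beran (1977). Here it only compares discrete distributions with each other, so no density has to be estimated.

### 2.2. The estimator

We combine subsampling [Bühlmann and Yu (2002)] with random weights [Rubin (1981)]. The distribution of the weights is chosen so that almost no efficiency is lost. Let $w_0=e^{18/\gamma}$, and let $W_1,\dots,W_m$ be independent, with survival function
$$S(w)=\begin{cases}1-\sqrt w/2,&0\le w\le1,\\1/(2w),&1\le w\le w_0,\\(2w_0-w)/(2w_0^2),&w_0\le w\le2w_0.\end{cases}$$
Consider the random distribution
$$G=\sum_{i=1}^mW_i\Delta_{X_i}\Big/\sum_{i=1}^mW_i.\tag{2.5}$$
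Its law is called $\mathbf P_F$ when the $X_i$ are drawn independently from $F$. It is called $\mathbf P_n$ when they are drawn without replacement from a given sample of size $n\ge m$. In both cases the $X_i$ are independent of the weights.

For $\theta=(t,C)$ and $\theta'=(t',C')$, define the symmetric, affine invariant discrepancy
$$D(\theta,\theta')=\operatorname{tr}\big[C^{-1}(C'-C)C'^{-1}(C'-C)\big]+(t'-t)^T(C^{-1}+C'^{-1})(t'-t).$$
Let $\chi(G)$ be $1$ for $e(G)\le\frac12-\frac\eta2$, be $0$ for $e(G)\ge\frac12-\frac\eta3$, and be linear in $e(G)$ in between. Let $\omega$ be a smooth function with values in $[0,1]$, equal to $1$ on $[0,R_1]$ and to $0$ on $[R_1+1,\infty)$. Put
$$\Omega(G,\theta)=\chi(G)\,\omega\big(D(\theta,h(G))\big),\qquad\Psi(G,\theta)=\Omega(G,\theta)\,(h(G)-\theta),$$
both being zero when $\chi(G)=0$.

Call a law $\mathbf P$ of $G$ *regular at* $\theta^*$ if $\mathbf P\{\|G-N_{\theta^*}\|>\frac12-\frac\eta2\}\le\alpha$, and *regular* if this holds for some $\theta^*$. The constants $R_1$ and $\alpha$ depend only on $\eta$. They are fixed in the Appendix, where Lemma 3.2 shows that for regular $\mathbf P$ the conditions
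$$E_{\mathbf P}\Psi(G,\theta)=0,\qquad E_{\mathbf P}\Omega(G,\theta)\ge\tfrac12\tag{2.6}$$
have exactly one solution $\tau(\mathbf P)$.

**DEFINITION 2.1.** When the laws concerned are regular, $T(F)$ and $T_n$ are $\tau(\mathbf P_F)$ and $\tau(\mathbf P_n)$, with the covariance part divided by a consistency factor $\kappa_0$. This factor is defined by $\tau(\mathbf P_{N_0})=(0,\kappa_0I)$. When $\mathbf P_n$ is not regular, $T_n$ is the value of a fixed affine equivariant estimator with breakdown point $\lfloor(n-p+1)/2\rfloor/n$, such as a suitably tuned S-estimator [Lopuhaä and Rousseeuw (1991)].

## 3. Bias, breakdown point and influence function

In Sections 3 and 4, $A$ is a sufficiently large constant that depends only on $\eta$.

**THEOREM 3.1.** *Let $p\ge1$ and $n\ge m\ge Ap^2$. Then $T$ and $T_n$ are affine equivariant, and $T(N_\theta)=\theta$ for all $\theta$. At every sample in general position, $T_n$ has breakdown point $\lfloor(n-p+1)/2\rfloor/n$. For $0\le\varepsilon\le\frac12-\eta$ and $F\in\mathcal N_\varepsilon$, the value $T(F)$ is defined, its covariance part is at least $I/A$, and*
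$$|T(F)-\theta_0|\le A\big(\varepsilon+p/\sqrt m\big).\tag{3.1}$$

The influence function $\mathrm{IF}(x;T,F)$ is the right derivative of $T((1-\zeta)F+\zeta\Delta_x)$ at $\zeta=0$. The next theorem is the central one. It requires no symmetry, smoothness or moments of $F$.

**THEOREM 3.2.** *Let $p\ge1$, $m\ge Ap^2$, $0\le\varepsilon\le\frac12-\eta$ and $F\in\mathcal N_\varepsilon$. Then $\mathrm{IF}(x;T,F)$ exists for all $x$, has mean zero under $F$, and satisfies $|\mathrm{IF}(x;T,F)|\le A\sqrt m$. For every unit vector $u$,*
$$\sigma^2(u,F):=E_F\langle u,\mathrm{IF}(X;T,F)\rangle^2\le1+\eta+A\varepsilon.\tag{3.2}$$

## 4. Uniform asymptotic normality

The bound (3.2) describes the estimator already at sample sizes of order $p^2$.

**THEOREM 4.1.** *Under the conditions of Theorem 3.2, let $X_1,\dots,X_n$ be independent with distribution $F$, where $n\ge m$. Write*
$$T_n-T(F)=\frac1n\sum_{i=1}^n\mathrm{IF}(X_i;T,F)+\mathrm{Rem}_n.$$
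*There is an event $\mathcal E_n$ of probability at least $1-e^{-n/A}$ such that, for every unit vector $u$,*
$$n\,E\big[\langle u,\mathrm{Rem}_n\rangle^21_{\mathcal E_n}\big]\le A\,m/n.$$

**COROLLARY 4.1.** *Under the same conditions, $\sqrt n\,(T_n-T(F))$ is asymptotically normal for fixed $p$, $m$ and $F$, with mean zero and covariance operator at most $1+\eta+A\varepsilon$ times the identity. Moreover, for all $n\ge m$, all unit vectors $u$ and all $1$-Lipschitz $\varphi:\mathbb R\to[-1,1]$,*
$$\Big|E\varphi\big(\sqrt n\,\langle u,T_n-T(F)\rangle\big)-E\varphi\big(\sigma(u,F)Z_0\big)\Big|\le A'\sqrt{m/n},$$
*where $Z_0$ is standard normal and $A'$ depends only on $\eta$.*

The five properties listed in Section 1 follow by taking $m=\lceil(Ap/\eta)^2\rceil$ and renaming the constant.

**REMARK 4.1.** One may instead take $m=n$. On $\mathcal E_n$, the root mean square of $|T_n-\theta_0|$ is then $O(\varepsilon+p/\sqrt n)$, and each unit linear combination has mean square deviation $O(1/n)$ from its value at $T(F)$.

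## 5. Other models

If equivariance and the constant $1+\eta$ are not required, the method applies to any model that admits a bias bound of minimum distance type. Let $\mathcal C$ be a countable class of Borel subsets of $\mathbb R^p$ with VC dimension $V\ge1$, and write $\|F-G\|_{\mathcal C}=\sup_{Q\in\mathcal C}|F(Q)-G(Q)|$.

**THEOREM 5.1.** *Let $\mathcal P$ be a nonempty Borel set of distributions, and let $\vartheta:\mathcal P\to\mathbb R^q$ be a Borel map such that, for some $K>0$,*
$$\|\vartheta(P)-\vartheta(P')\|\le K\|P-P'\|_{\mathcal C}\qquad\text{for all }P,P'\in\mathcal P.$$
*For each $m\ge9$ there is a bounded kernel of order $m$ whose U-statistic $U_n$ satisfies*
$$\|E_FU_n-\vartheta(P)\|\le cK\big(\|F-P\|_{\mathcal C}+\sqrt{V/m}\big),\qquad n\operatorname{Cov}_F(U_n)\le cK^2I$$
*for all $n\ge m$, all $P\in\mathcal P$ and every distribution $F$. Here $c$ is an absolute constant.*

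## 6. Comparison with M- and S-estimators

The covariance equation of an M-functional is
$$\int\big\{v_2(r_x^2)(x-t)(x-t)^T-v_3(r_x)C\big\}\,dF(x)=0,\qquad r_x^2=(x-t)^TC^{-1}(x-t).\tag{6.1}$$
The following observation adapts the trace argument behind the breakdown bounds of Maronna (1976) and Huber (1981). It needs no monotonicity.

**PROPOSITION 6.1.** *Let $1/p<\varepsilon<1$, and suppose that $w(r)=r^2v_2(r^2)$ is continuous, bounded, nonnegative and not identically zero. Let $T^*$ map $\mathcal G_\varepsilon$ into a compact subset of $\Theta$, and let $T^*(F)$ solve (6.1) for each $F$. Then $T^*$ is not continuous in total variation. Consequently, no estimators $T_n^*$ satisfy*
$$\sup_{F\in\mathcal G_\varepsilon}P_F\{|T_n^*-T^*(F)|>\zeta\}\to0\qquad\text{for every }\zeta>0.$$

Under conditions (R1)–(R3) of Lopuhaä (1989), an S-functional solves (6.1) with $w(r)=p\,r\rho'(r)$. Below its breakdown point it stays in a compact set, so the proposition applies however ties are resolved. Thus, beyond $\varepsilon=1/p$, monotone M-functionals lose boundedness and S-functionals lose continuity. The estimator of Section 2 has bounded bias and bounded variance up to $\frac12-\eta$.

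Several features of its bounds cannot be improved.

- For regular estimators, the Cramér–Rao bound gives $\sigma^2(u,N_0)\ge1$.
- Summing this bound over an orthonormal basis gives $\sup_x|\mathrm{IF}|\ge p/\sqrt2$, so the order $p$ in Section 1 is optimal.
- It follows that (3.1) cannot hold without an additive term; compare He and Simpson (1993).
- Since $\mathcal N_\varepsilon$ contains normal distributions at parameter distance of order $\varepsilon$, the linear term in (3.1) is also necessary.

The results have limits as well. The constant $A$ produced by the proof is very large, and we have not determined the exact minimax variance. The estimator involves an infinite-dimensional optimization, for which we give no efficient algorithm. Finally, the bias and variance bounds in Sections 3 and 4 concern neighbourhoods of normal distributions only.

## APPENDIX

Unless stated otherwise, $c$ denotes a positive constant that depends only on $\eta$ and may change from line to line. The constant $A$ is chosen last. Integrals are taken with respect to completed measures.

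**PROOF OF THEOREM 2.1.** Write $\bar a_\lambda=E_\lambda a$. Integrating (2.1) over $b$ with respect to $\lambda$ gives $2\operatorname{Var}(\lambda)\le E_{\lambda\otimes\lambda}d^2(y,y')$. By (2.3), therefore, $\operatorname{Var}(\lambda)\le(1-s)E_\lambda(\|a-\bar a_\lambda\|^2+v)$, and hence
$$\Phi_z(\lambda)\ge s\,E_\lambda(\|a-z\|^2+v)\ge0.\tag{A.1}$$
For $0\le\zeta\le1$, inequality (2.1) and the triangle inequality give
$$\operatorname{Var}((1-\zeta)\lambda+\zeta\lambda')\ge(1-\zeta)\operatorname{Var}(\lambda)+\zeta\operatorname{Var}(\lambda')+\zeta(1-\zeta)d^2(\bar y_\lambda,\bar y_{\lambda'}).$$
It follows that
$$\Phi_z((1-\zeta)\lambda+\zeta\lambda')\le(1-\zeta)\Phi_z(\lambda)+\zeta\Phi_z(\lambda')-\zeta(1-\zeta)\big[\|\bar a_\lambda-\bar a_{\lambda'}\|^2+d^2(\bar y_\lambda,\bar y_{\lambda'})\big].$$
With $\zeta=\frac12$, this shows that $(\bar a_\lambda,\bar y_\lambda)$ has a common limit $(a(z),y(z))$ along all minimizing sequences. Let $\lambda$ run through such a sequence and then let $\zeta\downarrow0$. For every admissible $\lambda'$ we obtain
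$$\Phi_z(\lambda')\ge\inf\Phi_z+\|\bar a_{\lambda'}-a(z)\|^2+d^2(\bar y_{\lambda'},y(z)).\tag{A.2}$$
The point mass at $(z,y,v)$ has $\Phi_z=v$, so (A.1) and (A.2) prove (i).

Next we show that a minimizing sequence can be supported on $\|a-z\|\le r/2$. Put $v^*=s^3r^2/432$ and $\sigma^2=3v^*/s$, so that $r/2=6\sigma/s$. Choose $(z,y_0,v_0)\in\mathcal A$ with $v_0\le v^*$. Since $\inf\Phi_z\le v^*$, it suffices to consider $\lambda$ with $\Phi_z(\lambda)\le2v^*$.

Write $\varrho=\|a-z\|$. Form $\lambda'$ by moving the part of $\lambda$ with $\varrho>r/2$ to $(z,y_0,v_0)$, and let $E^*$ denote integration over the part that was moved. By (A.1), $E_{\lambda'}(\varrho^2+v)\le\sigma^2$. Thus
$$\|\bar a_{\lambda'}-z\|^2-\|\bar a_\lambda-z\|^2\le2\|\bar a_{\lambda'}-z\|\,\|\bar a_{\lambda'}-\bar a_\lambda\|\le2\sigma E^*\varrho.$$
Also $\operatorname{Var}(\lambda)-\operatorname{Var}(\lambda')\le E^*d^2(y,\bar y_{\lambda'})$. By (2.1) and (2.3),
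$$d^2(y,\bar y_{\lambda'})\le E_{\lambda'}d^2(y,y')\le(1-s)(\varrho^2+2\sigma\varrho+\sigma^2+v).$$
Adding the terms and using $v_0\le\sigma^2$, we find
$$\Phi_z(\lambda')-\Phi_z(\lambda)\le E^*(-s\varrho^2+4\sigma\varrho+2\sigma^2)\le0,$$
as required.

Now let $\|z-z'\|\le r/2$. Such restricted minimizing sequences for $z$ and for $z'$ are admissible for both problems. Insert each into (A.2) for the other problem, add, and pass to the limit. Since $\Phi_z(\lambda)$ depends on $z$ only through $2\|z\|^2-4\langle\bar a_\lambda,z\rangle$, the result is
$$4\langle a(z')-a(z),z'-z\rangle\ge2\|a(z')-a(z)\|^2+2d^2(y(z),y(z')).$$
Completing the square gives (ii). □

In the coordinates $(t,C,\beta)$ used to define $\Pi$, the line element $\frac12\operatorname{tr}(M^{-1}dM)^2$ of $Y$ equals
$$\tfrac12\operatorname{tr}(C^{-1}dC)^2+\beta\,dt^TC^{-1}dt+\tfrac12(d\beta/\beta)^2.\tag{A.3}$$
The ball of radius $\varrho$ around $I$ is geodesically convex. On it, $\beta$ and the eigenvalues of $C$ lie in $[e^{-2\varrho},e^{2\varrho}]$, because $\beta$ and $C^{-1}$ are diagonal blocks of $M$ and $M^{-1}$. For $M$ and $M'$ in this ball we therefore have
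$$|\Pi M-\Pi M'|\le e^{2\varrho}d(M,M').\tag{A.4}$$

**LEMMA 2.1.** *There are $K_0,\delta_0>0$, depending only on $\eta$, with the following properties. Let $d=d(M(\theta),M(\theta'))$ and $\nu=\|N_\theta-N_{\theta'}\|$.*

(i) *If $e=\|G-N_\theta\|$, $e'=\|G'-N_{\theta'}\|$ and $H=H(G,G')$ are at most $\delta_0$, for arbitrary distributions $G$ and $G'$, then $d\le(1+\gamma)H+K_0(e+e')$.*

(ii) *If $\nu\le1-\eta/4$, then $d\le K_0\nu$.*

**PROOF.** We may take $\theta=\theta_0$ and $\theta'=(\mu,\Sigma)\ne\theta_0$. The set where one normal density exceeds another is a quadric set, so $\nu$ is the total variation distance. The Hellinger affinity is at least $1-\nu$. Evaluating it gives
$$-\log(1-\nu)\ge\tfrac14\mu^T(I+\Sigma)^{-1}\mu+\tfrac12\sum_j\log\cosh\big(\tfrac12\log\lambda_j(\Sigma)\big).$$
If $\nu\le1-\eta/4$, this bounds each $|\log\lambda_j(\Sigma)|$, and then yields $\|\mu\|^2+\sum_j\log^2\lambda_j(\Sigma)\le c\nu$. Moving first $t$ and then $C$ in (A.3), we conclude that
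$$d^2\le c\nu\qquad\text{if }\nu\le1-\eta/4.\tag{A.5}$$

In (i) we have $\nu\le3\delta_0$, so $d$ can be made as small as we wish. The $O$-terms that follow have absolute constants. Up to an additive constant, the log likelihood ratio is $b\xi$, where $\xi$ is a polynomial of degree at most two with mean $0$ and variance $1$ under $N_0$, and
$$b^2=\|\Sigma^{-1}\mu\|^2+\tfrac12\operatorname{tr}(\Sigma^{-1}-I)^2.$$
Block inversion gives $\frac12\operatorname{tr}(M(\theta')^{-1}-I)^2=b^2+\frac12(\mu^T\Sigma^{-1}\mu)^2$. Hence $b=d(1+O(d))$.

After a rotation, $\xi=\sum_j[a_jx_j+b_j(x_j^2-1)]$ with $\sum_j(a_j^2+2b_j^2)=1$. Thus $E_{N_0}e^{|\xi|/4}$ is bounded by an absolute constant, and the likelihood ratio is $1+b\xi+O(b^2)$ in $L^2(N_0)$. Let $g$ be $\xi$ clipped at $\pm l$. Then
$$E_{N_{\theta'}}g-E_{N_0}g\ge b\big(1-O(l^{-2})-O(b)\big)\ge d/(1+\gamma/3),$$
provided we choose $l$ large and then $\delta_0$ small.

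The sets $\{g>x\}$ are quadric sets. Integrating over $x$ gives $|E_Gg-E_{N_0}g|\le2le$ and $|E_{G'}g-E_{N_{\theta'}}g|\le2le'$. Both $G$ and $G'$ are within $2\delta_0$ of $N_0$, so in the same way $E_Gg^2$ and $E_{G'}g^2$ are at most $1+4l^2\delta_0$. By the Cauchy–Schwarz inequality,
$$|E_{G'}g-E_Gg|\le\tfrac12H\big[(E_Gg^2)^{1/2}+(E_{G'}g^2)^{1/2}\big]\le(1+\gamma/3)H$$
for small $\delta_0$. These bounds prove (i).

For $\nu\le\delta_0$, part (ii) follows from (i) with $G=G'=N_\theta$. For larger $\nu$ it follows from (A.5), after enlarging $K_0$. □

**PROOF OF THEOREM 2.2.** For the triples (2.4), $\|a-a'\|=LH(G,G')$. We apply Theorem 2.1 twice.

First take $e_0=\frac12-\frac\eta4$, $s=\frac12$, $\kappa=6K_0^2$ and $r=L\eta/4$. Choose $L$ so large that $L^2\ge\kappa$ and $s^3r^2/432\ge\kappa$. If $\|a-a'\|\le2r$, then $\nu\le e+e'+H/2\le1-\eta/4$. Lemma 2.1(ii) then gives $d^2\le3K_0^2(H^2+e^2+e'^2)$, which implies (2.3). We obtain a locally $L$-Lipschitz map $h_1$ on $\{e(G)<e_0\}$ that satisfies (i).

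Next take
$$e_0=\delta_0,\quad L=(1+\gamma)^2,\quad1-s=\frac1{1+\gamma},\quad\kappa=\frac{2K_0^2(1+\gamma)^2}{\gamma},\quad r=\frac{L\delta_0}2.$$
Squaring the inequality of Lemma 2.1(i) gives $d^2\le(1+\gamma)^3H^2+2K_0^2(1+1/\gamma)(e^2+e'^2)$, which is (2.3). For a sufficiently small $\delta$ we obtain a locally $(1+\gamma)^2$-Lipschitz map $h_2$ on $\{e(G)<3\delta\}$. By Theorem 2.1(i), $d(h_1(G),h_2(G))\le c\,e(G)$ on this set.

Let $\tilde h=h_2$ for $e(G)\le\delta$ and $\tilde h=h_1$ for $e(G)\ge2\delta$. In between, let $\tilde h(G)$ lie at the fraction $e(G)/\delta-1$ of the geodesic from $h_2(G)$ to $h_1(G)$. Then $d(\tilde h(G),h_1(G))\le c\,e(G)$, which gives (i). The function $e$ is Lipschitz for $H$, and the distance between two geodesics in $Y$ is convex. This gives (ii).

Affine maps act isometrically on $\mathcal H$ and on $Y$, and they preserve $e$ and the sets (2.4). Hence $\tilde h$ is equivariant.

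For measurability, represent $G$ and $\lambda$ by finite lists of points and weights. Then $\Phi_z(\lambda)$, $\bar y_\lambda$ and the admissibility conditions are Borel. By (A.2), $y(z)$ lies in a closed set $B$ if and only if, for every $j\ge1$, the restriction $d(\bar y_\lambda,B)<1/j$ leaves $\inf\Phi_z$ unchanged. Partial infima of Borel functions are universally measurable [Bertsekas and Shreve (1978), Chapter 7], so $\tilde h$ is too. □

The next lemma turns the Lipschitz property into a variance bound. Let $f=-S'$ and $\bar W=m^{-1}\sum_iW_i$. Integration over the three pieces of $S$ gives
$$J:=\int_0^{2w_0}\frac{S(w)^2}{wf(w)}\,dw\le9+\tfrac12\log w_0,\qquad EW_1\ge\tfrac12\log w_0.$$
Thus $J\le(1+\gamma)EW_1$.

Since $P\{\sum_iW_i\le x\}\le x^{m/2}$ for $x\le1$, the moment $E\bar W^{-4}$ is finite for $m=9$. By Jensen's inequality it is nonincreasing in $m$. Therefore $E\bar W^{-2}\le c$ for $m\ge9$. By uniform integrability, $JE\bar W^{-1}\le(1+\gamma)^2$ for all large $m$.

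**LEMMA 3.1.** *Let $m\ge9$, let $F$ be any distribution, and let $G$ have law $\mathbf P_F$.*

(i) *Let $g:\mathcal D\to\mathbb R$ be bounded and universally measurable. Suppose that near each $G$ it is $\ell(G)$-Lipschitz for $H$, where $\ell\le L$ is measurable. Put $k(X_1,\dots,X_m)=E_Wg(G)$. Then*
$$m\operatorname{Var}_F(k)\le J\,E[\ell(G)^2/\bar W].$$
*Changing one argument changes $k$ by at most $cL/\sqrt m$.*

(ii) *For a countable class $\mathcal C$ of VC dimension $V\ge1$, and $0<x\le1$,*
$$E\|G-F\|_{\mathcal C}\le c\sqrt{V/m},\qquad P\big\{\|G-F\|_{\mathcal C}>c\sqrt{V/m}+x\big\}\le2e^{-mx^2/c}.$$

**PROOF.** Fix the points and regard $g$ as a function of the weights $w$. With $v=(\sqrt{w_i})_i$, we have $H(G_w,G_{w'})\le2\big\|v/\|v\|-v'/\|v'\|\big\|$, with equality when the points are distinct. The derivative of $v/\|v\|$ has norm $1/\|v\|$. Hence, for almost all $w$,
$$\sum_iw_i\Big(\frac{\partial g}{\partial w_i}\Big)^2\le\frac{\ell(G_w)^2}{\sum_iw_i}.$$

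Let $k_{(i)}$ be defined like $k$, but with $W_i$ replaced by $0$. It does not depend on $X_i$. When the other weights are fixed and positive, $g$ is Lipschitz in $\sqrt{w_i}$, and so absolutely continuous in $w_i$. Fubini's theorem gives
$$k-k_{(i)}=E_W\Big[\frac{\partial g}{\partial w_i}\,\frac{S(W_i)}{f(W_i)}\Big].$$
By the Cauchy–Schwarz inequality,
$$\sum_i(k-k_{(i)})^2\le J\,E_W\sum_iW_i\Big(\frac{\partial g}{\partial w_i}\Big)^2\le\frac Jm\,E_W[\ell(G)^2/\bar W].$$
In particular $|k-k_{(i)}|\le cL/\sqrt m$. The Efron–Stein inequality $\operatorname{Var}(k)\le\sum_iE(k-k_{(i)})^2$ completes the proof of (i).

For (ii), note that
$$\bar W\,\|G-F\|_{\mathcal C}=\sup_{Q\in\mathcal C}\Big|\frac1m\sum_iW_i\big(1_Q(X_i)-F(Q)\big)\Big|.$$
The weights are bounded. Symmetrization, contraction and the maximal inequality for VC classes therefore bound the mean of the right side by $c\sqrt{V/m}$. Changing one pair $(W_i,X_i)$ changes it by at most $4w_0/m$. Now apply the bounded differences inequality, together with $P\{\bar W<\frac12EW_1\}\le e^{-m/c}$. For these standard inequalities see Boucheron, Lugosi and Massart (2013). □

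We now fix $R_1$ and $\alpha$. For $R\ge1$, consider the compact convex set
$$\Theta_R=\{(t,C):|(t,C)-\theta_0|\le R,\ C\ge I/R\}.$$
We use two facts about $D$, with bounds that do not depend on $p$.

- The function $D$ and its first two derivatives are bounded, in operator norm, on $\Theta_R\times\Theta_R$. Indeed, each trace that occurs has at least two factors of bounded Frobenius norm, and its other factors have bounded operator norm.
- If $\theta\in\Theta_R$ and $D(\theta,\theta')\le x$, then $\theta'\in\Theta_{R'}$, where $R'$ depends only on $R$ and $x$. This holds because the trace term equals $\sum_j(\lambda_j-1)^2/\lambda_j$, with $\lambda_j=\lambda_j(C^{-1}C')$.

Call $G$ *good* if $\|G-N_0\|\le\frac12-\frac\eta2$, and *bad* otherwise. By Theorem 2.2(i) and (A.4), there is $R=R(\eta)$ such that
$$h(G)\in\Theta_R\quad\text{and}\quad|h(G)-\theta_0|\le c\|G-N_0\|\qquad\text{for good }G.\tag{A.6}$$
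Choose $R_1=R_1(\eta)$ strictly larger than all values of $D$ on $\Theta_{2R}\times\Theta_R$, and put $\Xi(G,\theta)=\theta+\Psi(G,\theta)$. For $\theta\in\Theta_{2R}$ and good $G$, we then have $\Xi(G,\theta)=h(G)$. For $\theta\in\Theta_{2R}$ and arbitrary $G$, the two facts give
$$|\Xi|\le c,\qquad\|\partial_\theta\Xi\|+\|\partial_\theta^2\Xi\|\le c\,1\{G\text{ bad}\}.\tag{A.7}$$

**LEMMA 3.2.** *There is $0<\alpha\le\eta/4$, depending only on $\eta$, such that (2.6) has a unique solution for every regular $\mathbf P$. If $\mathbf P$ is regular at $\theta_0$, then $\Gamma(\theta)=E_{\mathbf P}\Xi(G,\theta)$ is a $\frac12$-contraction of $\Theta_{2R}$ into its interior, and the solution is its fixed point.*

**PROOF.** The conditions (2.6) are affine equivariant, so we may assume regularity at $\theta_0$. By convexity, $E[h(G)\mid G\text{ good}]\in\Theta_R$. By (A.7), on $\Theta_{2R}$ the map $\Gamma$ stays within $c\alpha$ of this point and has derivative of norm at most $c\alpha$. For small $\alpha$ it is thus a contraction as claimed. At its fixed point $E\Omega\ge1-\alpha$, so (2.6) holds.

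Conversely, let $\theta$ satisfy (2.6). Since $E\Omega>\alpha$, some good $G$ has $\Omega(G,\theta)>0$. Applying the second fact about $D$ twice, we see that every $h(G)$ with positive weight lies in $\Theta_c$. Hence $\theta=E[\Omega h]/E\Omega$ is within $c\alpha$ of the corresponding weighted mean over good $G$, which lies in $\Theta_R$. For small $\alpha$ this forces $\theta\in\Theta_{2R}$, so $\theta$ is the fixed point. □

**PROOF OF THEOREM 3.1.** Equivariance follows from uniqueness in Lemma 3.2. Let $F\in\mathcal N_\varepsilon$. By Lemma 3.1(ii), for $A$ large,
$$\pi:=\mathbf P_F\{G\text{ bad}\}\le\mathbf P_F\{\|G-F\|>\eta/2\}\le e^{-m/c_1}\le\alpha/2,\tag{A.8}$$
where $c_1$ depends only on $\eta$. So $\theta_F=\tau(\mathbf P_F)$ exists and lies in $\Theta_{2R}$. Since $\theta_F=E\,\Xi(G,\theta_F)$, the bounds (A.6) and (A.7) give
$$|\theta_F-\theta_0|\le cE\|G-N_0\|+c\pi\le c(\varepsilon+p/\sqrt m).$$

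For $F=N_0$, orthogonal invariance shows that $\theta_F$ has the form $(0,\kappa_0I)$, and the last bound gives $|\kappa_0-1|\le c\sqrt{p/m}$. Division by $\kappa_0$ therefore moves a point of $\Theta_{2R}$ by at most $cp/\sqrt m$. This proves Fisher consistency, (3.1) and the lower bound on the covariance part. For $A$ large we also have $\kappa_0^{-2}\le1+\gamma$.

Now replace fewer than $\lfloor(n-p+1)/2\rfloor$ points of a sample in general position, and let $F_n$ be the new empirical distribution. If $\mathbf P_n$ is not regular, then $T_n$ stays in a compact set by definition. Suppose that $\mathbf P_n$ is regular at $\theta^*=(\mu,\Sigma)$. Since $E_{\mathbf P_n}G=F_n$,
$$\|F_n-N_{\theta^*}\|\le\tfrac12-\tfrac\eta2+\alpha\le\tfrac12-\tfrac\eta4.$$
A fixed open ball containing the original sample has $F_n$-mass above $\frac12$, and hence $N_{\theta^*}$-mass above $\eta/4$. This bounds the largest eigenvalue of $\Sigma$, and then $\mu$.

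By general position, all open slabs of some fixed small width contain at most $p$ original points. Such a slab has $F_n$-mass at most $\frac12+p/(2n)\le\frac12+\eta/8$. Slabs are quadric sets, so its $N_{\theta^*}$-mass is at most $1-\eta/8$. This bounds the smallest eigenvalue of $\Sigma$ from below.

Thus $\theta^*$ stays in a compact set. So does $\tau(\mathbf P_n)$, which lies in the image of $\Theta_{2R}$ under the action of $x\mapsto\Sigma^{1/2}x+\mu$. No affine equivariant covariance estimator has a larger breakdown point [Davies (1987)]. □

**PROOF OF THEOREM 3.2.** We first ignore the factor $\kappa_0$. Put
$$k(x_1,\dots,x_m)=E_W\Psi(G,\theta_F),\qquad k_1(x)=m\,E_Fk(x,X_2,\dots,X_m).$$
Both have mean zero under $F$. Fix a unit vector $u$ and let $g(G)=\langle u,\Psi(G,\theta_F)\rangle$.

This function is bounded, and it is locally $c$-Lipschitz on all of $\mathcal D$. To see this, note that it vanishes near $G$ if $e(G)>\frac12-\frac\eta3$ or if $D(\theta_F,h(G))>R_1+1$. Otherwise $h$ stays in a set $\Theta_c$ near $G$. By Theorem 2.2(i) and (A.3), the coordinate $\beta$ of $\tilde h$ satisfies $|\log\beta|\le c$. So (A.3) and Theorem 2.2(ii) make $h$ locally $c$-Lipschitz in $|\cdot|$, and the same then holds for $\Omega$ and $g$.

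Choose $0<\delta_1\le\min(\delta,\frac14)$ with $e^{2K\delta_1}\le1+\gamma$. On the open set $\{\|G-N_0\|<\delta_1\}$ we have $g=\langle u,h-\theta_F\rangle$. By Theorem 2.2 and (A.4), $g$ is locally $(1+\gamma)^3$-Lipschitz there. Lemma 3.1(i) and the moment bounds for $\bar W$ now give
$$m\operatorname{Var}_F\langle u,k\rangle\le(1+\gamma)^8+c\,\mathbf P_F\{\|G-N_0\|\ge\delta_1\}^{1/2}.$$
If $\varepsilon\le\delta_1/2$, the last term is at most $\gamma$ for $A$ large, by Lemma 3.1(ii). Otherwise it is at most $2c\varepsilon/\delta_1$. In both cases
$$E_F\langle u,k_1\rangle^2\le m\operatorname{Var}_F\langle u,k\rangle\le(1+\gamma)^9+c\varepsilon.\tag{A.9}$$
The first inequality holds because $m^{-1}\sum_ik_1(X_i)$ is an orthogonal projection of $k$. The last assertion of Lemma 3.1(i), applied for every $u$, gives $|k_1|\le c\sqrt m$.

Let $F_\zeta=(1-\zeta)F+\zeta\Delta_x$. By (A.8), $\mathbf P_{F_\zeta}$ is regular at $\theta_0$ for small $\zeta\ge0$. The corresponding map $\Gamma_\zeta(\theta)$ is smooth in $\theta$ and polynomial in $\zeta$, and its $\zeta$-derivative at $(0,\theta_F)$ is $k_1(x)$. Put $\Lambda=\mathrm{Id}-\Gamma_0'(\theta_F)$. By (A.7) and (A.8), $\|\Lambda^{-1}\|\le1+\gamma$ for $A$ large. The implicit function theorem and uniqueness of the fixed point show that the influence function of $\theta_F$ is $\Lambda^{-1}k_1(x)$.

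The operator $\Lambda^{-1}$ and the division by $\kappa_0$ together multiply the bound (A.9) by at most $(1+\gamma)^3$. Since $(1+\gamma)^{12}=1+\eta$, this proves (3.2). □

**PROOF OF THEOREM 4.1.** Again we may ignore $\kappa_0$. Expectations under $\mathbf P_n$ are U-statistics of order $m$. Such a statistic is an average of means of $N=\lfloor n/m\rfloor$ independent copies of its kernel [Hoeffding (1963)]. For a kernel $\phi$ with values in a Hilbert space, the inequalities of Jensen and of Marcinkiewicz and Zygmund therefore give
$$E\|U_n(\phi)-E\phi\|^{2j}\le c\,(m/n)^jE\|\phi\|^{2j},\qquad j=2,4.\tag{A.10}$$

Let $\pi_n=\mathbf P_n\{G\text{ bad}\}$ and $\mathcal E_n=\{\pi_n\le\alpha\}$. The kernel of $\pi_n$ lies in $[0,1]$ and has mean $\pi$. By the same representation and (A.8),
$$E\exp(Nm\pi_n/c_1)\le(1+\pi e^{m/c_1})^N\le2^N.$$
Hence $P(\mathcal E_n^c)\le(2e^{-\alpha m/c_1})^N\le e^{-n/A}$ for $A$ large.

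Put $\hat\Gamma(\theta)=E_{\mathbf P_n}\Xi(G,\theta)$. Then $U=\hat\Gamma(\theta_F)-\theta_F$ is the U-statistic with kernel $k$. On $\mathcal E_n$, Lemma 3.2 shows that $\hat\theta=\tau(\mathbf P_n)$ satisfies $|\hat\theta-\theta_F|\le2|U|$. Taylor's formula and (A.7) give
$$|\Lambda(\hat\theta-\theta_F)-U|\le2\|\hat\Gamma'(\theta_F)-\Gamma_0'(\theta_F)\|\,|U|+c\pi_n|U|^2.$$
The Hilbert–Schmidt norm of $\partial_\theta\Xi$ is at most $cp\,1\{G\text{ bad}\}$. So (A.10) yields
$$E\|\hat\Gamma'(\theta_F)-\Gamma_0'(\theta_F)\|^4\le cp^4\pi(m/n)^2,\qquad E|U|^{2j}\le c(m/n)^j\quad(j=2,4).$$
Also $E\pi_n^4\le\pi$. By the Cauchy–Schwarz inequality, (A.8) and $p^2\le m$,
$$E\big[|\Lambda(\hat\theta-\theta_F)-U|^21_{\mathcal E_n}\big]\le cp^2\pi^{1/2}(m/n)^2\le c/n^2.\tag{A.11}$$

It remains to linearize $U$. For a unit vector $u$, let $s_j^2$ be the variance of the degenerate component of order $j$ of $\langle u,k\rangle$ [Hoeffding (1948)]. Then $\operatorname{Var}\langle u,k\rangle=\sum_{j\ge1}\binom mjs_j^2$. Using $\binom mj/\binom nj\le(m/n)^j$ and (A.9), we obtain
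$$E\Big\langle u,\,U-\frac1n\sum_ik_1(X_i)\Big\rangle^2=\sum_{j\ge2}\frac{\binom mj^2}{\binom nj}s_j^2\le\Big(\frac mn\Big)^2\operatorname{Var}\langle u,k\rangle\le\frac{cm}{n^2}.$$
This holds in every direction, and $\|\Lambda^{-1}\|\le2$. Together with (A.11) it proves the theorem. □

**PROOF OF COROLLARY 4.1.** The first assertion follows from Theorems 3.2 and 4.1 and the central limit theorem. For the second, let $\xi_i=\langle u,\mathrm{IF}(X_i;T,F)\rangle$. Replacing $\sqrt n\,\langle u,T_n-T(F)\rangle$ by $n^{-1/2}\sum_i\xi_i$ changes the expectation of $\varphi$ by at most $2e^{-n/A}+\sqrt{Am/n}$.

If $\sigma=\sigma(u,F)$ is zero, nothing more is needed. Otherwise, the Wasserstein distance between $n^{-1/2}\sum_i\xi_i$ and $\sigma Z_0$ is at most an absolute constant times $E|\xi_1|^3/(\sigma^2\sqrt n)$ [Chen, Goldstein and Shao (2011), Chapter 4]. Since $|\xi_1|\le A\sqrt m$, this ratio is at most $A\sqrt{m/n}$. □

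**PROOF OF THEOREM 5.1.** Take $Y=\mathbb R^q$ and $L^2=6K^2$, and use all triples $(2L\sqrt G,\vartheta(P),L^2\|G-P\|_{\mathcal C}^2)$ with $G\in\mathcal D$ and $P\in\mathcal P$. By the triangle inequality, (2.3) holds with $s=\frac12$ for every pair. With $r$ sufficiently large, Theorem 2.1 gives an $L$-Lipschitz map $h$ on all of $\mathcal D$ such that $\|h(G)-\vartheta(P)\|\le L\|G-P\|_{\mathcal C}$. It is bounded, and it is measurable by the argument used for Theorem 2.2.

Use the kernel $k=E_Wh(G)$, with the weights corresponding to $\eta=\frac14$. Lemma 3.1(ii) gives the bias bound. Lemma 3.1(i) and $\operatorname{Var}\langle u,U_n\rangle\le(m/n)\operatorname{Var}\langle u,k\rangle$ give the covariance bound. □

**PROOF OF PROPOSITION 6.1.** Let $w^*=\sup w$ and $U_x=C^{-1/2}(x-t)/r_x$. By (6.1), the matrix $\int w(r_x)U_xU_x^T\,dF$ is a multiple of $I$. Its trace is at most $w^*$, so
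$$\int w(r_x)(a^TU_x)^2\,dF(x)\le w^*/p\qquad\text{for every unit vector }a.\tag{A.12}$$
Choose $r^*>0$ with $\varepsilon w(r^*)>w^*/p$. Let $F_z\in\mathcal G_\varepsilon$ have its contamination uniform on the ball of radius $\zeta$ around $z$. The map $z\mapsto F_z$ is continuous in total variation.

Suppose that $T^*$ is continuous, and write $T^*(F_z)=(t_z,C_z)$. The bounded continuous map $z\mapsto t_z$ has a fixed point, by Brouwer's theorem. The function $\|C_z^{-1/2}(z-t_z)\|$ vanishes there and tends to infinity with $\|z\|$, so it equals $r^*$ at some $z$. For that $z$, take $a=C_z^{-1/2}(z-t_z)/r^*$.

Since $T^*$ has values in a fixed compact set, the contribution of the contamination to the left side of (A.12) tends to $\varepsilon w(r^*)$ as $\zeta\downarrow0$. This is a contradiction.

Finally, suppose that uniformly consistent estimators exist. Project them onto a compact convex set containing the range of $T^*$. Their expectations are then continuous in total variation and converge uniformly to $T^*$, which would make $T^*$ continuous. □
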